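# A factor 4 approximation algorithm for the generalized Steiner network problem in logarithmically many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain's algorithm covers an integer-valued weakly supermodular cut requirement by repeatedly solving a linear program, buying the edges of value at least 1/2, and discarding those of value zero. We ask how the number of iterations depends on the threshold. On $n$ vertices the worst case is $\Theta(n)$ for every fixed threshold in $(1/4,1/2]$, and $\Theta(\log n)$ for every fixed threshold in $(0,1/4]$. In particular, $O(\log t)$ linear programs suffice for a factor 4 approximation to the generalized Steiner network problem with $t$ terminals and arbitrary requirements. The reason is that buying the edges of value at least 1/4 in any basic solution shrinks the maximum number of disjoint violated sets by a constant factor. We also obtain a randomized factor $4+\epsilon$ algorithm that makes $\tilde O(m)$ calls to a separation oracle on $m$ edges. This number of calls is optimal up to polylogarithmic factors.

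## 1. Introduction

Let $G=(V,E)$ be an undirected multigraph with $n$ vertices, $m$ edges and costs $c_e\ge 0$, and let $f:2^V\to\mathbb Z$. We seek a cheapest edge set having at least $f(S)$ edges in every cut $\delta(S)$. The linear relaxation is

$$\min\sum_{e\in E}c_ex_e\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad 0\le x_e\le 1\ \ (e\in E).\tag{1}$$

Throughout, (1) is feasible and $f$ is *weakly supermodular*. This means that $f(V)=0$ and, for all $A,B\subseteq V$,

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$

The main example is the generalized Steiner network problem, which asks for $r_{uv}$ edge-disjoint paths between each pair $u,v$ from a set of $t$ terminals. There $f(S)$ is the largest requirement of a pair separated by $S$.

Jain [6] proved that every nonzero basic solution of (1) has an edge of value at least 1/2. Buying such edges and solving the residual program again gives a factor 2 approximation. The theorem promises one edge per iteration, and so yields a linear bound on the number of iterations. Later work made the individual programs cheaper by solving them approximately (Fleischer [4]; Feldmann, Könemann, Pashkovich and Sanità [3]), but did not reduce their number. The primal-dual algorithm of Goemans et al. [5] solves no linear program, but its guarantee is logarithmic in the largest requirement. The paper [3] ends by asking whether a constant factor can be obtained from a constant number of linear programs. We know of no earlier constant factor algorithm for the general problem that was shown to need $o(n)$ of them.

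The algorithm makes sense with any threshold $\theta\le 1/2$ in place of 1/2, and its guarantee is then $1/\theta$. Since lowering the threshold weakens the guarantee, it is natural to ask what is gained in return.

We show that the worst-case number of iterations changes abruptly at $\theta=1/4$. For $\theta>1/4$ the algorithm can take $n/3$ iterations, even on a minimum spanning tree instance, however ties are broken. For $\theta\le1/4$ it takes at most $7\log_2 n$ iterations for every weakly supermodular function, and at most $7\log_2 t$ for the generalized Steiner network problem. For weakly supermodular functions, no fixed threshold improves on $\Omega(\log n)$. Thus we bring the number of linear programs in the question of [3] from linear down to logarithmic, at a factor of 4. We do not bring it down to a constant, and threshold rounding cannot.

The bound also determines, up to polylogarithmic factors, the cost of a constant factor approximation in the separation oracle model of [6]. A randomized factor $4+\epsilon$ algorithm needs only $\tilde O(m)$ oracle calls and $\tilde O(m^3)$ further arithmetic operations, while every constant factor algorithm needs $\Omega(m/\log m)$ calls. Here $\tilde O$ hides powers of $\log(m/\epsilon)$. Running a cutting plane method in each iteration of the factor 2 algorithm gives only a quadratic bound on the number of calls for sparse graphs.

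Counting large edges does not prove the upper bound, because almost all of the support of a basic solution may lie on long paths of tiny value. Instead we follow the maximum number of pairwise disjoint violated sets, much as one follows the number of components in Borůvka's algorithm. The difficulty is that a set which is still violated after an iteration may cross the laminar family of the old solution arbitrarily. Our main step uncrosses such a set against the whole family, starting from a root chosen for that set. It shows that the set either contains two disjoint sets that were violated before, or can be charged five units from a small budget. The budget comes from Jain's count of endpoints.

## 2. Preliminaries

We write $d_B(S)=|B\cap\delta(S)|$ for an edge set $B$. A set $S$ is *violated* for $f$ if $f(S)\ge1$, and *tight* for a solution $x$ if $x(\delta(S))=f(S)$.

We may assume that $f(S)=f(V-S)$. Replacing $f(S)$ by $\max\{f(S),f(V-S)\}$ does not change (1). It preserves weak supermodularity, because complementing $A$ or $B$ at most exchanges the two pairs of cuts in the definition. Feasibility gives $f(\emptyset)\le0$, so now $f(\emptyset)=f(V)=0$.

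**Definition 2.1.** $\nu(f)$ is the maximum number of pairwise disjoint violated sets.

By symmetry, $\nu(f)$ is either 0 or at least 2. A violated set contains an end of some edge, so $\nu(f)\le\min\{n,2m\}$. For the generalized Steiner network problem it contains a terminal, so $\nu(f)\le t$.

**Theorem 2.2.** ([6, Theorems 2.5 and 3.1, Lemma 4.3])

1. *For every edge set $B$, the function $f-d_B$ is weakly supermodular.*
2. *If some set is violated, every basic solution of (1) has an edge of value at least 1/2.*
3. *If $x$ is a basic solution with $0<x_e<1$ for all $e$, there is a laminar family $\mathcal L$ of $|E|$ tight violated sets whose cuts have linearly independent incidence vectors.*

## 3. A factor 4 approximation algorithm

Fix $0<\theta\le1/2$.

**Algorithm** *Threshold Rounding.* While some set is violated:

1. Compute an optimal basic solution $x$ of (1).
2. Buy $B=\{e:x_e\ge\theta\}$ and replace $f$ by $f-d_B$.
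3. Remove from the graph the edges of $B$ and the edges of value zero.

For $\theta=1/2$ this is Jain's algorithm. Its progress for smaller thresholds is governed by the following theorem, which is proved in Section 4.

**Theorem 3.1.** *Let $f$ be symmetric and weakly supermodular, and let $x$ be any basic solution of (1). If $B$ contains every edge with $x_e\ge1/4$, then*

$$\nu(f-d_B)\le\tfrac9{10}\,\nu(f).$$

**Theorem 3.2.** *Threshold Rounding returns a feasible edge set of cost at most $1/\theta$ times the optimum of (1), in at most $2n$ iterations. If $\theta\le1/4$ and $\nu(f)>0$, it takes at most $7\log_2\nu(f)$ iterations.*

**Proof.** The cost argument is that of [6]. The restriction of $x$ to the remaining edges is feasible for the next program, so the optimum falls by at least $\theta c(B)$. Summing over the iterations gives the guarantee.

A laminar family of nonempty sets has at most $2n-1$ members. By Theorem 2.2, at most this many edges remain after the first iteration, and each later iteration buys one of them.

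Now let $\theta\le1/4$, and suppose that a $k$th iteration takes place. Theorem 3.1 gives $2\le(9/10)^{k-1}\nu(f)$. Hence $k\le1+\log_{10/9}(\nu(f)/2)\le7\log_2\nu(f)$. ∎

The same bounds hold if several copies of an edge may be bought. In the first iteration we buy $\lfloor x_e\rfloor$ copies of each edge and leave one more copy of each fractional edge available. The fractional parts of $x$ form a basic solution of the resulting program (1).

## 4. Proof of Theorem 3.1

Delete the edges of value 0. Delete also those of value 1, subtracting their cut function from $f$. This does not increase $\nu(f)$ or change the final residual function, and what remains of $x$ is basic. If no edge remains, no set is violated. So we assume that $E\ne\emptyset$ and $0<x_e<1$ for every edge. In this section, "violated" refers to $f$ unless stated otherwise.

Call an edge *middle* if $1/4\le x_e\le3/4$, and *extreme* otherwise. Put

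$$\psi_e=\begin{cases}0&\text{if }x_e<1/4,\\ x_e&\text{if }1/4\le x_e\le3/4,\\ 1&\text{if }x_e>3/4.\end{cases}$$

Then $\psi_e\le1$, and $\psi_e=0$ outside $B$. Also $|x_e-\psi_e|<1/4$ and

$$2x_e-\psi_e\ge\psi_e/2.\tag{2}$$

Take $\mathcal L$ from Theorem 2.2. Form a tree on the *nodes* $\mathcal L\cup\{V\}$ by joining each member of $\mathcal L$ to the smallest node properly containing it. Each vertex is *located* at the smallest node containing it, and $V_R$ denotes the set of vertices located at $R$. From now on we regard the tree as unrooted.

The vertices outside $V_R$ fall into *branches* at $R$, one for each tree edge at $R$. Every branch is a member of $\mathcal L$ or the complement of one, so it is tight and violated. If $R$ is a leaf, $V_R$ is the complement of its only branch and is also violated. Hence the number $\lambda$ of leaves satisfies

$$\lambda\le\nu(f).\tag{3}$$

The two ends of an edge are located at different nodes. Otherwise the nonsingular matrix of the cuts of $\mathcal L$ would have a zero column.

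An *endpoint* is an edge together with one of its ends. It is middle or extreme according to its edge. Let $p_R$ be the number of endpoints at $R$. Define the *surplus* $s_R$ to be $p_R-2$ if $R$ has degree at most two, and $p_R$ otherwise.

**Lemma 4.1.** *A node of degree at most two has at least two endpoints. If it has exactly two, they are both middle or both extreme. Moreover, $\sum_R s_R\le2\lambda$.*

**Proof.** At a leaf, the values of the endpoints sum to a positive integer. At a node of degree two, subtract the incidence vectors of the cuts of its two branches. The difference is nonzero by independence. Its entries are $\pm1$ on the edges with an endpoint at the node and zero elsewhere, and its inner product with $x$ is an integer.

In both cases, then, a nonempty signed sum of the values at the node is an integer. One term cannot achieve this. Two terms can only if the values are equal or sum to 1. This proves the first two claims.

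The tree has $|E|+1$ nodes, of which some number $b\le\lambda$ have degree at least three. Therefore $\sum_Rs_R=2|E|-2(|E|+1-b)\le2\lambda$. ∎

Call a node *thin* if it has degree at most two, has at most three endpoints, and all of these are extreme. For a vertex set $S$, let $j_R(S)$ count the extreme endpoints in $S\cap V_R$. The *charge* of $S$ at $R$ is

$$q_R(S)=\begin{cases}j_R(S)&\text{if }R\text{ is not thin},\\ 2&\text{if }R\text{ is thin and }j_R(S)=3,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *The total charge of a family of pairwise disjoint sets is at most $4\lambda$.*

**Proof.** By Lemma 4.1 it is enough to bound the total charge at each node $R$ by $2s_R$. If $R$ has degree at least three, or if $p_R\ge4$, the total is at most $p_R\le2s_R$.

Suppose that $R$ has degree at most two and $p_R\le 3$. If $p_R=3$, then either $R$ has at most two extreme endpoints, or it is thin and at most one set is charged. In both cases the total is at most $2=2s_R$. If $p_R=2$, then either $R$ has no extreme endpoint or it is thin, and the total is zero. ∎

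Call a set *simple* if it does not contain two disjoint violated sets. Our aim is to show that a simple set which is still violated for $f-d_B$ has total charge at least 5. The first step bounds its requirement by a sum of local terms.

**Lemma 4.3.** *Let $S$ be simple. We can choose a root, a subtree of* active *nodes containing the root, and a label* included *or* excluded *for each branch at each active node, so that the following hold.*

1. *At an active node other than the root, the branch leading to the root is included.*
2. *Any other branch at an active node is excluded exactly when the neighbor in that direction is active.*
3. *Let $S_R$ be the union of $S\cap V_R$ and the included branches at $R$. Then*

$$f(S)\le\sum_{R\text{ active}}g_R,\qquad\text{where}\quad g_R=f(S_R)-\sum_{C\text{ included at }R}f(C).$$

**Proof.** Since $S$ is simple, at most one side of each tree edge contains a violated subset of $S$. Direct the tree edge toward that side, or arbitrarily if there is none. Choose as root a node with no outgoing edge. Then

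$$f(S\cap D)\le0\quad\text{for every branch }D\text{ leading away from the root}.\tag{4}$$

Declare the root active, and process active nodes from the root outward. At the root, start with $X=S$. At another active node, with branch $P$ leading to the root, label $P$ included and start with $X=S\cup P$.

Consider the remaining branches $D$ at the node one at a time. When $D$ is considered, we have $X\cap D=S\cap D$. If $f(X)+f(D)\le f(X\cap D)+f(X\cup D)$, then (4) gives

$$f(X)\le f(X\cup D)-f(D).$$

In this case label $D$ included and replace $X$ by $X\cup D$. Otherwise weak supermodularity gives $f(X)+f(D)\le f(X-D)+f(D-S)$. By symmetry this is the same as

$$f(X)\le f(X-D)+\big[f(S\cup(V-D))-f(V-D)\big].$$

In this case label $D$ excluded, replace $X$ by $X-D$, and declare the neighbor in the direction of $D$ active. When all branches have been considered, $X=S_R$.

Put $h_R=f(S)$ at the root, and $h_R=f(S\cup P)-f(P)$ at the other active nodes. The bracket above is the value of $h$ at the newly activated neighbor. Adding the inequalities used at $R$ therefore gives

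$$h_R\le g_R+\sum_{R'\text{ active child of }R}h_{R'}.$$

Summing over the active nodes proves the third claim. ∎

Fix a simple set $S$ and these labels, and let $R$ be active. Give each endpoint in $S\cap V_R$ the sign $+$ if the other end of its edge lies in an excluded branch, and the sign $-$ if it lies in an included branch. Let $A_R$ and $\Psi_R$ be the signed sums of $x_e$ and of $\psi_e$ over these endpoints.

Say that an edge is *trapped* at $R$ if it joins two different included branches at $R$. Let $\mu_R$ and $\pi_R$ be the sums of $x_e$ and of $\psi_e$ over the edges trapped at $R$.

**Lemma 4.4.** *For each active node, $g_R\le A_R-2\mu_R$. Furthermore,*

$$d_B(S)\ge\sum_{R\text{ active}}(\Psi_R-\pi_R).$$

**Proof.** Since $x$ is feasible and the branches are tight,

$$g_R\le x(\delta(S_R))-\sum_{C\text{ included}}x(\delta(C)).$$

On the right, an edge with an endpoint in $S\cap V_R$ has the sign of that endpoint as its coefficient. A trapped edge has coefficient $-2$. Every other edge has coefficient zero. This is the first claim.

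For the second, write $\sum_R(\Psi_R-\pi_R)=\sum_e k_e\psi_e$. Here $k_e$ is the sum of the signs given to the endpoints of $e$, minus the number of active nodes at which $e$ is trapped. As $\sum_{e\in\delta(S)}\psi_e\le d_B(S)$, it suffices to show that $k_e\le1$ for $e\in\delta(S)$ and $k_e\le0$ for all other edges.

This is clear if neither endpoint has the sign $+$. So let $e=uv$, where $u\in S$ is located at an active node $R$ and has the sign $+$. The tree path from $R$ to the node of $v$ leads away from the root, and its second node is active.

- If the node of $v$ is active, then $u$ lies in its branch toward the root. If $v\in S$, its endpoint has the sign $-$, and $k_e\le0$. If $v\notin S$, then $e\in\delta(S)$ and $k_e\le1$.
- If the node of $v$ is not active, its endpoint has no sign. Let $R'\ne R$ be the last active node on the path. The branches at $R'$ containing $u$ and $v$ are both included. So $e$ is trapped at $R'$, and $k_e\le0$. ∎

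**Lemma 4.5.** *If $S$ is simple and $f(S)>d_B(S)$, then $\sum_Rq_R(S)\ge5$.*

**Proof.** Put $\gamma_R=g_R-\Psi_R+\pi_R$. Lemmas 4.3 and 4.4 give

$$1\le f(S)-d_B(S)\le\sum_{R\text{ active}}\gamma_R.$$

We show that $\gamma_R\le0$ when $q_R(S)=0$, and that $\gamma_R<q_R(S)/4$ otherwise. The total charge then exceeds 4, as required.

Let $j=j_R(S)$ and $w=A_R-\Psi_R$. Middle endpoints contribute nothing to $w$, and each extreme endpoint contributes less than 1/4. Hence $w=0$ if $j=0$, and $w<j/4$ otherwise. By Lemma 4.4 and (2),

$$\gamma_R\le w-(2\mu_R-\pi_R)\le w-\pi_R/2.\tag{5}$$

This settles the case in which $R$ is not thin.

Let $R$ be thin. Then $j\le3$, and $\Psi_R$ is an integer. So is $g_R$, because $f$ is integer-valued. There are three cases.

*No middle edge is trapped at $R$.* Then $\pi_R$ is an integer, and so is $\gamma_R$. Since $\gamma_R\le w<1$, we get $\gamma_R\le0$.

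*A middle edge is trapped and $j=3$.* That edge contributes at least 1/4 to $2\mu_R-\pi_R$, and no edge contributes a negative amount. So (5) gives $\gamma_R<1/2=q_R(S)/4$.

*A middle edge is trapped and $j\le2$.* Now $w<1/2\le2\mu_R$. The integer $g_R-\Psi_R$ is at most $w-2\mu_R<0$, so $\gamma_R\le\pi_R-1$. By (5) we also have $\gamma_R<(1-\pi_R)/2$. One of these two bounds is nonpositive. ∎

**Proof of Theorem 3.1.** Take $M=\nu(f-d_B)$ pairwise disjoint sets that are violated for $f-d_B$. Suppose that $M_1$ of them are simple and $M_2$ are not. Lemmas 4.2 and 4.5, together with (3), give

$$5M_1\le4\lambda\le4\nu(f).$$

Each simple set in the family is violated for $f$, and each other set contains two disjoint sets that are violated for $f$. Hence $M_1+2M_2\le\nu(f)$. It follows that

$$2M=(M_1+2M_2)+M_1\le\tfrac95\,\nu(f).\qquad∎$$

## 5. An example for thresholds above 1/4

Let $f(S)=1$ for all $\emptyset\ne S\ne V$, so that the problem is to find a minimum spanning tree. The solutions below are, after doubling, vertices of the subtour polytope with only three edges of value 1. Boyd and Pulleyblank [1] showed that no vertex of that polytope has fewer. What we need is an instance in which every iteration is forced to produce such a solution.

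**Theorem 5.1.** *Let $1/4<\theta\le1/2$ and $k\ge2$. There is a minimum spanning tree instance on $n=3k$ vertices on which Threshold Rounding takes at least $n/3$ iterations, whichever optimal basic solutions it chooses.*

**Proof.** For $\ell\ge2$, the graph $H_\ell$ has three *arms* $a^p_1,\dots,a^p_\ell$, for $p\in\mathbb Z_3$. Within an arm, join vertices whose indices differ by one or two, and double the edge $a_1a_2$. Add six connecting edges $a^p_\ell a^{p+1}_\ell$ and $a^p_{\ell-1}a^{p+1}_1$. The graph is 4-regular. Contracting its three double edges gives $H_{\ell-1}$, where $H_1$ is a triangle with all edges doubled.

By induction, $H_\ell$ is 4-edge-connected. Indeed, every cut has even size, and a cut crossing none of the three double edges is a cut of $H_{\ell-1}$. A cut crossing a double edge contains a further edge, since its ends are joined by another path. Therefore $x\equiv1/4$ is feasible. It is tight on all singletons and on all prefixes $P_i=\{a_1,\dots,a_i\}$ of the arms.

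Conversely, let $x$ be any solution tight on these sets. For $i\ge2$, tightness of $P_{i-1}$, $\{a_i\}$ and $P_i$ shows that the two edges from $a_i$ to $P_{i-1}$ sum to 1/2. Hence the other two edges at $a_i$ also sum to 1/2. So do the two edges at $a_1$ outside the double edge. Call two edges *partners* if they form one of these pairs.

The three edges $a^p_\ell a^{p+1}_\ell$ form a cycle of partners of length three. The remaining single edges form one more cycle of partners. It runs through each arm in the order

$$a^p_{\ell-1}a^{p+1}_1,\quad a^p_{\ell-1}a^p_\ell,\quad a^p_{\ell-2}a^p_\ell,\quad a^p_{\ell-2}a^p_{\ell-1},\quad\dots,\quad a^p_2a^p_3,\quad a^p_1a^p_3,$$

and continues with $a^{p-1}_{\ell-1}a^p_1$. For $\ell=2$ only the first edge of this list is present. The cycle has length $3(2\ell-3)$. Both cycles are odd, so every single edge has value 1/4. Each double edge has total value 1/2, and a basic solution puts all of it on one copy.

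Our instance is $H_k$. An edge $a_ha_i$ within an arm, with $h<i$, costs $i-1$. A connecting edge costs $k$. We claim that at the start of iteration $i\le k$, the bought edges form a spanning tree of the prefix $P_i$ in each arm, and all edges not inside these prefixes are still present. This is true for $i=1$.

Suppose it is true for some $i<k$. The residual program is then (1) on the contracted graph $H_{k-i+1}$, with loops of positive cost that no optimal solution uses. In each arm, give weight $i$ to $P_i$. For $h>i$, give weight $h-1$ to $\{a_h\}$ and weight 1 to $P_h$.

Each edge other than a loop crosses sets of total weight exactly twice its cost. For an edge $a_ha_{h'}$ with $h<h'$, the sets containing a given one of its ends and not the other have weight $h'-1$. For a connecting edge they have weight $k$. Thus the objective is a positive combination of the cut values of these sets. Since all of them can be tight at once, every optimal solution makes all of them tight.

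By the preceding analysis, the iteration buys one edge between $P_i$ and $a_{i+1}$ in each arm, and nothing else. It discards only edges inside the prefixes $P_{i+1}$. This proves the claim. After $k-1$ iterations the arms are still not joined, so another iteration is needed. ∎

The example also applies to the variant in [6, Section 7], which takes any basic solution no more expensive than what remains of the previous one. Here what remains is already optimal.

## 6. Tight example

**Theorem 6.1.** *Let $0<\theta\le1/2$, and let $d>1/\theta$ be an even integer. For every $h\ge1$ there is a weakly supermodular instance on at most $d^h$ vertices on which Threshold Rounding takes $h$ iterations, whichever optimal basic solutions it chooses.*

**Proof.** Note that $d\ge4$. We construct gadgets, each with a left and a right *port*, a left and a right *side*, and some *own edges*. A gadget of level 1 consists of two ports joined by one own edge. Its sides are the two singletons.

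A gadget of level $\ell>1$ consists of two new ports and gadgets $Y_1,\dots,Y_d$ of level $\ell-1$. Its $d$ own edges join the right port of $Y_i$ to the left port of $Y_{i+1}$, cyclically. Its left side consists of its left port and the odd-numbered $Y_i$. Its right side consists of its right port and the even-numbered $Y_i$. Own edges of a gadget of level $\ell$ cost $\ell$.

Let $G$ be a gadget of level $h$. It has $2(d^h-1)/(d-1)\le d^h$ vertices. Define an auxiliary tree $T$ on the same vertices. Join the two ports of $G$ to each other, and join both ports of every smaller gadget to the port of the side of the next level that contains it. Put $f(S)=2-d_T(S)$ for $\emptyset\ne S\ne V$, and $f(\emptyset)=f(V)=0$. This function is weakly supermodular by Theorem 2.2. Its violated sets are exactly the sides and their complements, each with requirement 1.

An own edge of a gadget crosses both sides of that gadget. If the level exceeds 1, it also crosses one side of each of the two smaller gadgets it joins. It crosses no other side.

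Suppose that at the start of iteration $i$ we have bought exactly one own edge of each gadget of level below $i$, and that all edges of level at least $i$ are still present. The remaining constraints are those of the sides of level at least $i$. Give a side of level $\ell$ the weight $y_\ell$, where

$$y_i=i/2,\qquad y_\ell=\ell/2-y_{\ell-1}\quad(\ell>i).$$

By induction $0<y_\ell\le\ell/2$. Each edge of level at least $i$ costs exactly the total weight of the sides it crosses. Edges of lower level are useless and get value zero.

All remaining constraints can be tight at once. Starting from the top, divide $1-z$ equally among the own edges of each gadget, where $z$ is the common value of the two outside edges at its ports. For $G$ itself, $z=0$. Hence every optimal solution makes all these constraints tight.

Tightness of both sides of a gadget forces the two outside edges at its ports to be equal. So in every gadget of level above $i$, all $d$ own edges have the same value, which is positive and at most $1/d<\theta$. In a gadget of level $i$, the own edges have total value between 3/4 and 1, and they occur in exactly the same remaining constraints. A basic solution therefore puts this whole amount on one of them. Iteration $i$ buys exactly one own edge of each gadget of level $i$, and the induction continues up to $i=h$. ∎

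Theorems 3.2, 5.1 and 6.1 together give the two worst-case bounds stated in the abstract.

## 7. Implementing the algorithm

A *separation oracle* takes $x\in[0,1]^E$ and either confirms that it is feasible for (1) or returns a set whose constraint fails. It also serves for the residual programs, by giving bought edges the value 1. For the generalized Steiner network problem, one call takes $t-1$ maximum flow computations, one for each pair in a maximum spanning tree of the requirements.

We use the cutting plane method of Jiang, Lee, Song and Wong [7, Theorem 1.1]. Given a separation oracle for a convex set $K\subseteq[0,1]^m$ and $\zeta>0$, with high probability it finds a point of $K$ or correctly reports that $K$ contains no ball of radius $\zeta$. It uses $O(m\log(m/\zeta))$ calls and $O(m^3\log(m/\zeta))$ further arithmetic operations.

Computing a basic solution exactly may require exponentially small $\zeta$. We avoid this by perturbing the costs, an idea taken from the isolation lemmas of [9] and [8].

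**Theorem 7.1.** *For $0<\epsilon\le1$, there is a randomized algorithm that, given a separation oracle for (1) with $f$ weakly supermodular, finds with high probability a feasible edge set of cost at most $4+\epsilon$ times the integer optimum. It uses $\tilde O(m)$ oracle calls and $\tilde O(m^3)$ further arithmetic operations.*

**Proof.** One call tests whether the empty set is feasible. If it is not, binary search finds the least $\beta$ for which the edges of cost at most $\beta$ are feasible. If $\beta=0$, those edges are optimal. Otherwise $\beta\le\mathrm{OPT}\le m\beta$. Delete the edges of cost above $m\beta$, and scale so that $\beta=1$. Set

$$\rho=\epsilon/32,\qquad N=\lceil m^3/\rho\rceil,\qquad h=\frac{\epsilon}{32m^2N},\qquad\eta=\frac h{2N}.$$

In each iteration, let $P$ be the current feasible region. Put $\hat c_e=c_e+h\xi_e$, with fresh independent $\xi_e$ uniform in $\{1,\dots,N\}$. Find $x\in P$ whose $\hat c$-cost is within $\eta$ of the minimum, and buy the edges with $x_e\ge1/4-\rho$. No edges are discarded.

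*Finding $x$.* Let $\zeta=\eta/(6m^2)$, and write $y^+_e=\min\{1,y_e+\zeta\}$. For a number $\tau$, let $K_\tau$ consist of the points $y$ of the unit cube with $y^+\in P$ and $\hat c\cdot y\le\tau$. Each cut value of $y^+$ is a concave function of $y$. So $K_\tau$ is convex, and one oracle call at $y^+$ gives a separating supergradient when a cut constraint fails.

Let $x^*$ be a basic solution minimizing $\hat c$. Since $\hat c_e\le2m$, whenever $\tau\ge\hat c\cdot x^*+2m^2\zeta$ the set $K_\tau$ contains the cube of side $\zeta$ with lowest corner $(\max\{0,x^*_e-\zeta\})_e$. Binary search over the multiples of $2m^2\zeta$ thus finds $y$ with $y^+\in P$ and $\hat c\cdot y\le\hat c\cdot x^*+4m^2\zeta$. Then $x=y^+$ is as required. The search takes $\tilde O(m)$ calls and $\tilde O(m^3)$ operations, including repetitions to make its failure probability polynomially small in $m$.

*The number of iterations.* Fix all perturbed costs except that of one edge $e$. Let $\phi(s)$ be the minimum over $P$ when $e$ costs $s$. This function is concave with slopes in $[0,1]$. Hence $D(s)=(\phi(s)-\phi(s-h))/h$ is nonincreasing and lies in $[0,1]$.

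Any point $x$ within $\eta$ of optimal for $s=\hat c_e$ satisfies $\phi(s\pm h)\le\phi(s)+\eta\pm hx_e$. Therefore

$$D(s+h)-\eta/h\le x_e\le D(s)+\eta/h.$$

Over the $N$ possible values of $s$, the differences $D(s)-D(s+h)$ sum to at most 1. So this interval has expected length at most $2/N$. By Markov's inequality and a union bound, with probability at least $1-2/m^2$ all the intervals have length at most $\rho$.

In that event $|x_e-x^*_e|\le\rho$ for every $e$, so we buy every edge with $x^*_e\ge1/4$. Theorem 3.1 applies to $x^*$. With high probability, then, every iteration buys an edge and there are $O(\log m)$ iterations.

*The cost.* In each iteration, $c\cdot x$ exceeds the residual optimum by at most $mhN+\eta\le\epsilon/(16m)$. There are at most $m$ iterations. Arguing as in Theorem 3.2, the total cost is at most

$$\frac{\mathrm{OPT}+\epsilon/16}{1/4-\rho}\le\frac{4(1+\epsilon/16)}{1-\epsilon/8}\,\mathrm{OPT}\le(4+\epsilon)\,\mathrm{OPT}.\qquad∎$$

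**Theorem 7.2.** *Fix $\alpha\ge1$. Any algorithm that accesses a weakly supermodular $f$ only through a separation oracle, and achieves factor $\alpha$ with probability at least 1/2, needs $\Omega(m/\log m)$ calls in the worst case.*

**Proof.** Let $G$ be a matching of $m$ edges of unit cost. Fix one end $u_e$ of each edge, and choose a uniformly random set $F$ of $r=\lfloor m/(2\alpha)\rfloor$ edges. Put $f(\{u_e\})=1$ for $e\in F$, and let $f$ be zero on all other sets. This function is weakly supermodular, because it is nonnegative and a singleton is contained in or disjoint from every set.

A successful output contains $F$ and has at most $m/2$ edges. Any fixed output is therefore successful with probability at most $2^{-r}$. The oracle has at most $m+1$ possible answers. So, once its random bits are fixed, an algorithm making $q$ calls has at most $(m+1)^q$ possible outputs. Hence $(m+1)^q2^{-r}\ge1/2$. ∎

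## 8. Discussion

The results extend to element connectivity, in which the paths must be disjoint in their edges and their non-terminal vertices. We use a reduction in the spirit of Chekuri and Rukkanchanunt [2]. Give every edge a private copy of each of its non-terminal ends. From the Steiner network requirement of $S$, subtract the number of non-terminals that have copies both in $S$ and outside it. The subtracted term is the cut function of a hypergraph, so the result is weakly supermodular. By Menger's theorem it describes element connectivity. Every violated set still contains a terminal, so $7\log_2t$ iterations give a factor of 4.

The main question left open is whether a factor of 2, or $2+\epsilon$, can be reached with polylogarithmically many solutions of residual programs. Theorem 5.1 shows that no fixed threshold certifies a factor below 4 that quickly. An algorithm would have to deal in bulk with long chains like the arms of $H_k$, for instance by rounding some edges of value 1/4 up and others down in the same step. It is also open whether a factor of 2 can be reached with $\tilde O(m)$ oracle calls.
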